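\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\def\SR{\mathsf{SR}}\def\AR{\mathsf{AR}}\def\BR{\mathsf{BR}}\def\B{\mathsf{B}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\prob{\mathbb{P}}\def\N{\mathsf{N}}
\def\sT{\mathsf{T}}\def\eps{\varepsilon}\def\vph{\varphi}
\def\sign{\mathrm{sign}}\def\op{o_{\prob}(1)}
\def\<{\langle}\def\>{\rangle}

\title{Sharp thresholds for the accuracy--robustness tradeoff in latent models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that is optimal on clean data can be far from optimal on perturbed data. For features $x=\vph(Wz)\in\R^d$ generated from a Gaussian latent vector $z\in\R^k$, Javanmard and Mehrabi proved that a Bayes-optimal classifier is asymptotically unaffected by $\ell_p$ perturbations, $p\ge2$, of size $o(\sigma_{\min}(W)d^{1/p-1/2})$. We replace this sufficient condition with sharp results for all $p\in[1,\infty]$. For arbitrary $W$ we give a weaker condition, which is also necessary when $\vph$ is bi-Lipschitz. For Gaussian $W$ with $d/k\to\alpha\in(1,\infty]$, we compute the exact limit of the smallest adversarial risk that is compatible with optimal standard accuracy. This holds at every level of the adversary's power, over all classifiers, and for nonlinear maps that include $\tanh$ and, when $\alpha>2$, ReLU. For Gaussian mixtures we then determine exactly when one classifier can be optimal for both risks. When the classes are balanced, $p<\infty$, and the attack is neither negligible nor overwhelming, the tradeoff has exact order $k/d$.
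\end{abstract}

\section{Introduction}

Classifiers are commonly judged by two numbers: the error on clean test points, and the error after an adversary has moved each test point by a small amount. For some data distributions no classifier minimizes both \citep{tsipras,dobriban}. Whether this conflict arises depends on the distribution, so it should be studied in models that share some structure with real data. One such structure is low intrinsic dimension.

\citet{JM} studied features $x=\vph(Wz)$, where $z\in\R^k$ is latent, $W$ is a tall $d\times k$ matrix, and $\vph$ acts entrywise with $\vph'\ge c>0$. Their main theorem concerns $\ell_p$ perturbations of size $\eps$, with $p\ge2$. It states that if
\begin{equation}\label{eq:JM}
\frac{\eps\, d^{1/2-1/p}}{\sigma_{\min}(W)}\to0,
\end{equation}
then the adversarial and standard risks of a particular Bayes-optimal classifier become equal in the limit. The theorem has no converse. It also applies only when the adversary has no effect, whereas a tradeoff can occur only when the adversary has some. This leaves the following question.
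\begin{quote}
\emph{(*) In a latent model, exactly how robust can an optimally accurate classifier be, and when is it as robust as any other classifier?}
\end{quote}

\subsection{Summary of contributions}

We consider the Gaussian mixture model and the generalized linear model of \citet{JM}, and we allow every $p\in[1,\infty]$.
\begin{itemize}
\item For arbitrary $W$, Theorem~\ref{thm:any} replaces \eqref{eq:JM} with a weaker condition that is necessary and sufficient for bi-Lipschitz $\vph$.
\item Our main result, Theorem~\ref{thm:main}, treats Gaussian $W$, the ensemble simulated by \citet{JM}. It gives the exact limit of the least adversarial risk of a Bayes-optimal classifier, through an explicit critical radius $\eps_*$. It also shows that classifiers with vanishing excess standard risk do no better. The map $\vph$ need not be invertible.
\item For $p=\infty$ and $d/k\to\infty$, the critical radius exceeds the scale in \eqref{eq:JM} by a factor of order $\sqrt{\log(d/k)}$. In the range between the two, the classifier of \citet{JM} can have adversarial risk tending to one while another Bayes-optimal classifier is unaffected (Proposition~\ref{pr:fail}).
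\item For Gaussian mixtures with Gaussian $W$, Theorem~\ref{thm:trade} lists all cases in which the tradeoff vanishes. It also gives the optimal adversarial risk when $d/k\to\infty$, and the order of the tradeoff for balanced classes when $d/k$ is bounded and $p<\infty$.
\end{itemize}

\subsection{Related work}

When the features themselves form a Gaussian mixture, the optimal adversarial risk is known \citep{bhagoji,pydi,dan}, and \citet{dobriban} showed that class imbalance creates a tradeoff. Theorem~\ref{thm:any} is a short adaptation of the translation and duality argument of \citet{bhagoji} and \citet{dan}. That argument loses a constant factor for nonlinear $\vph$, because the set of latent displacements available to the adversary then varies with the test point. Removing this loss is the main work of the present paper.

\citet{suggala} observed that on low-dimensional data different Bayes rules can differ greatly in robustness. \citet{fawzi} bounded the robustness of every classifier under a smooth generative model, and related on-manifold and unrestricted attacks up to a factor of two. Our classifier follows the principle of \citet{yang} that well-separated sets can be classified robustly. The Gaussian ensemble is a version of the hidden manifold model of \citet{goldt}. Stable inversion of random ReLU layers has been studied up to constant factors by \citet{lei} and \citet{daskalakis}.

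Exact high-dimensional formulas are available for adversarially trained \emph{linear} classifiers \citep{JS}, including in latent space models \citep{vilucchio}. Like this line of work we use the Gaussian min-max theorem, but we optimize over all measurable classifiers. \citet{zhang} and \citet{morris} recently quantified the tradeoff in nonparametric settings of fixed dimension. There the features have a density, which is not the case here.

\section{Problem Formulation}

\noindent{\bf Notations.} We write $\|\cdot\|_p$ for the $\ell_p$ norm of a vector or the $L^p$ norm of a random variable, $q$ for the exponent conjugate to $p$, and $\|\cdot\|$ for the Euclidean or operator norm. The standard normal distribution function is $\Phi$. We set $t_+=\max(t,0)$, $\sign(0)=1$ and $1/\infty=0$. Limits are taken as $d\to\infty$, with $p$ fixed and with $k,W,\eps$ depending on $d$.

\subsection{Adversarial setting}

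A classifier is a Borel map $h:\R^d\to\{\pm1\}$. Its standard, adversarial and boundary risks are
\[
\SR(h)=\prob(h(x)\ne y),\qquad
\AR(h)=\prob\big(\exists x':\|x'-x\|_p\le\eps,\ h(x')\ne y\big),\qquad
\BR(h)=\AR(h)-\SR(h).
\]
Let $\SR^*$ and $\AR^*$ be the infima of the first two over all classifiers. When $W$ is random, risks are computed given $W$, and their convergence is in (outer) probability over $W$.

\subsection{Data generative model}

The features are $x=G(z):=\vph(Wz)$, where $W\in\R^{d\times k}$ has full column rank. Fix $m>0$ and a deterministic unit vector $v\in\R^k$. The pair $(z,y)$ follows one of two laws.
\begin{itemize}
\item {\bf Gaussian mixture model.} Here $\prob(y=\pm1)=\pi_\pm\in(0,1)$, and $z\sim\N(ymv,I_k)$ given $y$.
\item {\bf Generalized linear model.} Here $z\sim\N(0,I_k)$ and $\prob(y=1|z)=f(mv^\sT z)$. The link $f$ is continuous, is strictly increasing and takes the value $1/2$.
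\end{itemize}
The parameters $m,\pi_\pm,f$ and the map $\vph$ do not change with $d$.

\subsection{Background on optimal classifiers}

Put $s=v^\sT z$. In both models $\E[y|z]=\E[y|s]$ has the sign of $s-s_0$. The threshold is $s_0=\log(\pi_-/\pi_+)/(2m)$ in the first model and $s_0=f^{-1}(1/2)/m$ in the second. Define
\[
\SR_0=\prob\big(y(s-s_0)\le0\big),\qquad b(r)=\prob\big(0<y(s-s_0)\le r\big).
\]
The function $b$ does not depend on the dimensions. It is continuous and strictly increasing, and $b(r)\le r$. For every classifier,
\begin{equation}\label{eq:excess}
\SR(h)-\SR_0=\E\big[\,|\E[y|s]|\,\mathbf 1(z\in E_h)\big],\qquad E_h=\{z:h(G(z))\ne\sign(v^\sT z-s_0)\}.
\end{equation}
Thus $\SR^*\ge\SR_0$, with equality if $G$ is injective.

We call $h$ \emph{Bayes-optimal} if $\SR(h)=\SR^*$. This does not constrain $h$ off the manifold $G(\R^k)$, so the relevant quantity is
\[
\BR^*=\inf\{\BR(h):h\text{ is Bayes-optimal}\}.
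\]
The Bayes-optimal classifier analyzed by \citet{JM} is
\[
h^\dagger(x)=\sign\big(v^\sT(W^\sT W)^{-1}W^\sT\vph^{-1}(x)-s_0\big).
\]
Finally, let $\B(t)=\inf_{s_1\in\R}\{\pi_+\Phi(s_1-t)+\pi_-\Phi(-s_1-t)\}$. This is the Bayes risk of a Gaussian mixture with identity covariance and opposite means of norm $t\ge0$. It is continuous and strictly decreasing.

\section{Main results}

\subsection{Arbitrary weight matrices}

We begin with bounds that hold in every dimension. Define
\[
\gamma=\eps\min\{\|\theta\|_q:W^\sT\theta=v\},\qquad
\mathsf m(r)=\min\{\|mv-u\|:\|Wu\|_p\le r\}.
\]

\begin{thm}\label{thm:any}
Let $p\in[1,\infty]$. Let $\vph$ be continuous, with all difference quotients in $[c,L]$, where $0<c\le L\le\infty$.
\begin{itemize}
\item[(a)] In both models, $b(\gamma/L)\le\BR^*\le b(\gamma/c)$.
\item[(b)] In the Gaussian mixture model, $\B(\mathsf m(\eps/L))\le\AR^*\le\B(\mathsf m(\eps/c))$.
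\end{itemize}
In particular, if $L<\infty$, then $\BR^*\to0$ if and only if $\gamma\to0$. In the mixture model with $L<\infty$, we have $\AR^*-\SR^*\to0$ if and only if $\mathsf m(\eps)\to m$.
\end{thm}

The proof is in Section~\ref{pf:any}. For $p\ge2$, the choice $\theta=W(W^\sT W)^{-1}v$ shows that $\gamma$ is at most the left side of \eqref{eq:JM}. It can be smaller by an arbitrary factor. For instance, if $p=2$ and $v$ is a right singular vector with singular value $\sigma$, then $\gamma=\eps/\sigma$ whatever the other singular values are.

\subsection{Gaussian weight matrices}

For nonlinear $\vph$ the two sides of Theorem~\ref{thm:any} do not meet, and the theorem does not cover $\tanh$ or ReLU. We now obtain the exact answer for random weights. Let $\xi_0,g_0$ be independent $\N(0,1)$ variables and put $D_0=\vph'(\xi_0)$. We assume the following.
\begin{itemize}
\item[(A1)] The entries of $W$ are i.i.d.\ $\N(0,1/k)$, independent of $(z,y)$. Also $k\to\infty$ and $d/k\to\alpha\in(1,\infty]$. If $p=\alpha=\infty$, then $\log(d/k)=o(k)$.
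\item[(A2)] The map $\vph$ is nondecreasing, is $C^1$ outside a finite set, and has least Lipschitz constant $L<\infty$. Moreover $\prob(D_0>0)>1/\alpha$.
\end{itemize}
For $(p,\alpha)\ne(\infty,\infty)$, define $\Lambda_{p,\alpha}\ge0$ by
\begin{equation}\label{eq:Lambda}
\Lambda_{p,\alpha}^2=\sup_{\|a\|_q\le1}\Big\{\big(\E[g_0D_0a]\big)^2-\frac1\alpha\E[D_0^2a^2]\Big\},
\end{equation}
where $a$ ranges over bounded measurable functions of $(\xi_0,g_0)$. We check in Section~\ref{pf:prelim} that $0<\Lambda_{p,\alpha}<\infty$. The \emph{critical radius} is
\[
\eps_*=\begin{cases}
\Lambda_{p,\alpha}\,d^{1/p}/\sqrt k,&(p,\alpha)\ne(\infty,\infty),\\[2pt]
L\sqrt{2\log(d/k)/k},&p=\alpha=\infty.
\end{cases}
\]

\begin{thm}\label{thm:main}
Consider either model under (A1) and (A2), with $p\in[1,\infty]$ and $\eps/\eps_*\to\rho\in[0,\infty)$.
\begin{itemize}
\item[(a)] We have $\SR^*\to\SR_0$ and $\BR^*\to b(\rho)$.
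\item[(b)] If classifiers $h$, which may depend on $W$, satisfy $\SR(h)-\SR^*\to0$, then $\BR(h)\ge b(\rho)-\op$.
\end{itemize}
\end{thm}

The proof is in Section~\ref{pf:main}. By monotonicity in $\eps$, it follows that $\BR^*\to0$ if and only if $\eps=o(\eps_*)$. Informally, against the best accurate classifier, an adversary of power $\eps$ can move the latent score $s$ by $\eps/\eps_*$ and no further.

\medskip
\noindent{\bf Example.} For $p=2$, the Cauchy--Schwarz inequality shows that $\Lambda_{2,\alpha}$ is the positive root $\Lambda$ of
\[
\E\Big[\frac{D_0^2}{\Lambda^2+D_0^2/\alpha}\Big]=1.
\]
This gives $\eps_*\sim\sqrt{d/k-1}$ for the identity map, and $\eps_*\sim\sqrt{d/(2k)-1}$ for ReLU with $\alpha>2$. For $\alpha=\infty$ and $p<\infty$, H\"older's inequality gives $\Lambda_{p,\infty}=\|D_0\|_p\|g_0\|_p$.

\medskip
Under (A1), condition \eqref{eq:JM} reads $\eps=o(d^{1/p}/\sqrt k)$. Theorem~\ref{thm:main} shows that this is the correct order, except when $p=\alpha=\infty$. In that case the loss comes from the classifier $h^\dagger$ itself.

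\begin{propo}\label{pr:fail}
Assume (A1), with $p=\alpha=\infty$ and $\vph(t)=t$. If $\eps\sqrt k\to\infty$ and $\eps\sqrt k=o(\sqrt{\log(d/k)})$, then $\AR(h^\dagger)\to1$ while $\BR^*\to0$.
\end{propo}

The proof is in Section~\ref{pf:fail}.

\subsection{When can one classifier be optimal for both risks?}

By Theorem~\ref{thm:main}, the least adversarial risk compatible with optimal accuracy tends to $\SR_0+b(\rho)$. The tradeoff is therefore measured by
\[
\mathsf{Gap}=\SR_0+b(\rho)-\AR^*.
\]

\begin{thm}\label{thm:trade}
Consider the Gaussian mixture model under the assumptions of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] If $\alpha=\infty$, then $\AR^*\to\B((m-\rho)_+)$.
\item[(b)] If $\alpha<\infty$, $\pi_+=1/2$ and $0<\rho\le m$, then
\[
\mathsf{Gap}\ge\frac{\Phi'(m)\rho^2}{8m\alpha}-\op.
\]
If also $p<\infty$, then $\mathsf{Gap}\le C\rho/\alpha+\op$, where $C$ depends only on $p$ and $\vph$.
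\item[(c)] Classifiers with $\SR(h)-\SR^*\to0$ and $\AR(h)-\AR^*\to0$ exist if and only if
\[
\rho=0\qquad\text{or}\qquad\big(\alpha=\infty,\ \ \pi_+=1/2\ \text{ and }\ \rho\le m\big).
\]
\end{itemize}
\end{thm}

The proof is in Section~\ref{pf:trade}. For balanced classes and $d/k\to\infty$, the tradeoff thus vanishes all the way up to $\eps=m\eps_*$. At that radius no classifier beats a random guess. When $d/k$ stays bounded, every non-negligible adversary creates a tradeoff.

\section{Conclusion}

We gave a necessary and sufficient condition for vanishing boundary risk in latent models with a bi-Lipschitz map. For Gaussian weights we found the exact robustness of optimally accurate classifiers and, for mixtures, the exact set of parameters with no tradeoff. We have not determined the limit of $\AR^*$ for finite $\alpha$; Theorem~\ref{thm:trade} only bounds it. Our results also concern the population problem. The classifier behind Theorem~\ref{thm:main} uses the model parameters, and we do not know whether it can be learned or evaluated efficiently.

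\appendix
\section{Proof of theorems and technical lemmas}

\subsection{Proof of Theorem~\ref{thm:any}}\label{pf:any}

By the Hahn--Banach theorem, for $n\in\R^k$ and $r\ge0$,
\[
J_r(n):=\max\{n^\sT u:\|Wu\|_p\le r\}=r\min\{\|\theta\|_q:W^\sT\theta=n\}.
\]
Take a minimizing $\theta$ and let $h(x)=\sign(\theta^\sT\vph^{-1}(x)-s_1)$. Since $\vph^{-1}$ is $1/c$-Lipschitz, a perturbation changes $\theta^\sT\vph^{-1}(x)=n^\sT z$ by at most $J_{\eps/c}(n)$. Hence
\begin{equation}\label{eq:linclass}
\AR(h)\le\prob\big(y(n^\sT z-s_1)\le J_{\eps/c}(n)\big).
\end{equation}

(a) For $n=v$ and $s_1=s_0$, this classifier is Bayes-optimal, and \eqref{eq:linclass} gives $\BR(h)\le b(\gamma/c)$. Conversely, choose $u$ with $\|Wu\|_p\le\eps/L$ and $v^\sT u=\gamma/L$. Then $G(z-yu)$ is an admissible perturbation of $G(z)$. If $h$ is Bayes-optimal, then $E_h$ is Lebesgue null by \eqref{eq:excess}. So this attack succeeds almost surely on the event $y(s-s_0)<\gamma/L$, and $\BR(h)\ge b(\gamma/L)$.

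(b) If $\|Wu\|_p\le\eps/L$, the same attack produces a mixture with latent means $\pm(mv-u)$. Every classifier errs on it with probability at least $\B(\|mv-u\|)$, which gives the lower bound.

For the upper bound, let $u$ attain $\mathsf m(\eps/c)$. If $u=mv$, use a constant classifier. Otherwise let $n=(mv-u)/\|mv-u\|$. As $u$ is a projection onto a convex set, $J_{\eps/c}(n)=n^\sT u$. Minimizing \eqref{eq:linclass} over $s_1$ gives $\B(n^\sT(mv-u))=\B(\mathsf m(\eps/c))$.

The function $m-\mathsf m(r)$ is concave, is nondecreasing and vanishes at $r=0$. Rescaling $r$ by a constant therefore does not affect whether it tends to zero. Both equivalences follow. \qed

\subsection{Preliminaries for Gaussian weights}\label{pf:prelim}

From now on (A1) and (A2) hold, and $\Lambda=\Lambda_{p,\alpha}$. We write w.h.p.\ for ``with probability tending to one'', under the joint law of $W$, $z$ and any auxiliary variables. By Markov's inequality, such an event has probability $1-\op$ given $W$.

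To see that $\Lambda>0$, take $a$ in \eqref{eq:Lambda} proportional to $g_0\mathbf 1(D_0>\eta,|g_0|<1/\eta)/D_0$ with $\eta$ small, and use $\prob(D_0>0)>1/\alpha$. For $p<\infty$ we have $\Lambda\le\|D_0g_0\|_p$. For $p=\infty$ and $\alpha<\infty$, choose $K$ with $\E(|g_0|-K)_+^2\le1/(2\alpha)$. Then $|\E[g_0D_0a]|\le KL+\|D_0a\|_2/\sqrt{2\alpha}$, so $\Lambda^2\le2K^2L^2$.

On $\R^d$ we use the normalized inner product $\<e,e'\>=e^\sT e'/d$ and the normalized norms $[e]_p=d^{-1/p}\|e\|_p$. Products, powers, absolute values and inequalities of vectors are entrywise. Put
\begin{gather*}
A=\sqrt k\,W,\qquad\xi=Wz,\qquad g=Av,\qquad D=\vph'(\xi),\qquad T=\sqrt{2\log(d/k)},\\
\Delta(u)=\sqrt k\,\big(\vph(\xi+Au/\sqrt k)-\vph(\xi)\big),\qquad
N_z(u)=\|G(z+u)-G(z)\|_p/\eps_*.
\end{gather*}
Then $N_z(u)=[\Delta(u)]_p/\Lambda$, with $\Lambda$ replaced by $LT$ when $p=\alpha=\infty$. We use three elementary facts.
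\begin{itemize}
\item[(F1)] W.h.p.\ $\|A\|\le3\sqrt d$, that is, $[Au]_2\le3\|u\|$ for all $u$.
\item[(F2)] Let $\zeta\sim\N(0,I_d)$ be independent of everything else. Given $z$, the triples $(\xi_i,g_i,\zeta_i)$ are i.i.d.\ centered Gaussian. Their covariance tends to $I_3$, because $\|z\|^2/k\to1$ and $s/\sqrt k\to0$. So for measurable $F$ of polynomial growth, Chebyshev's inequality shows that $d^{-1}\sum_iF(\xi_i,g_i,\zeta_i)$ converges in probability to the mean of $F$ under $\N(0,I_3)$.
\item[(F3)] For fixed $p'\in[1,\infty)$ and $K$, we have $\sup\{[\Delta(u)-D\,Au]_{p'}:[Au]_{2p'}\le K\}\to0$ in probability.
\end{itemize}
To prove (F3), let $\omega_\eta(x)=\sup_{0<|t|\le\eta}|(\vph(x+t)-\vph(x))/t-\vph'(x)|$. This is at most $L$, and it tends to zero almost everywhere as $\eta\to0$. Treating the entries with $|(Au)_i|>\eta\sqrt k$ separately gives
\[
|\Delta(u)-D\,Au|\le\omega_\eta(\xi)|Au|+L|Au|^2/(\eta\sqrt k).
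\]
The supremum is thus at most $K[\omega_\eta(\xi)]_{2p'}+LK^2/(\eta\sqrt k)$. Apply (F2) and let $\eta\to0$.

The theorems rest on two propositions. The first says that no small perturbation of a typical point moves the latent score far. We need it also for a tilted score. For $t\in[0,1]$, with $t=0$ if $\alpha=\infty$, let
\[
v_t=v+\frac td(I-vv^\sT)A^\sT Av,\qquad\kappa_t=\sqrt{1-(2t-t^2)/\alpha}.
\]

\begin{propo}\label{pr:sep}
Fix such a $t$ and $0<r<r'$. W.h.p., every $u\in\R^k$ with $N_z(u)\le r$ satisfies $|v_t^\sT u|\le\kappa_tr'$.
\end{propo}

The second provides a matching attack that varies slowly with $z$.

\begin{propo}\label{pr:att}
Fix $0<r<r'$. There are a constant $C$ and, for each $W$, a $(C/\sqrt k)$-Lipschitz map $U:\R^k\to\R^k$ with $v^\sT U\equiv1$ and $\|U\|\le C$, such that w.h.p.\ $N_z(\pm rU(z))\le r'$. If $\alpha=\infty$, then $U$ can be taken constant and within any prescribed distance $\tau>0$ of $v$.
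\end{propo}

These are proved in Sections~\ref{pf:sep} and~\ref{pf:att}. The Lipschitz bound prevents the attacked points from concentrating on a small set, where an almost optimal classifier is unconstrained. The next lemma makes this precise by the Gaussian change of variables formula, in the manner of \citet{ramer}.

\begin{lemma}\label{lem:KL}
Let $z\sim P=\N(\mu,I_k)$. Let $u:\R^k\to\R^k$ be bounded by $C$ and $(C/\sqrt k)$-Lipschitz, with $k\ge4C^2$. Then for every Borel set $E$,
\[
\prob(z+u(z)\in E)\le\frac{2C^2+\log2}{\log(1/P(E))}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the law of $z+u(z)$, and let $J$ be the Jacobian of $u$, so that $\|J\|\le1/2$. The map $z\mapsto z+u(z)$ is a bi-Lipschitz bijection. Changing variables,
\[
\mathrm{KL}(Q\|P)=\E\big[(z-\mu)^\sT u+\|u\|^2/2-\log\det(I+J)\big].
\]
Integration by parts gives $\E[(z-\mu)^\sT u]=\E[\mathrm{tr}\,J]$. Also $\mathrm{tr}\,J-\log\det(I+J)\le k\sum_{j\ge2}\|J\|^j/j\le C^2$. Hence $\mathrm{KL}(Q\|P)\le2C^2$. Data processing gives $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$.
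\end{proof}

We also use the Gaussian min-max theorem of \citet{gordon}, in the form of \citet[Theorem 3]{TOH}. Let $H\in\R^{d\times n}$, $\zeta\in\R^d$ and $\zeta'\in\R^n$ have i.i.d.\ $\N(0,1)$ entries. For $w,\theta$ ranging over compact sets and continuous $F$, put
\begin{align*}
\mathrm{PO}&=\min_w\max_\theta\{\theta^\sT Hw+F(w,\theta)\},\\
\mathrm{AO}&=\min_w\max_\theta\{\|w\|\zeta^\sT\theta+\|\theta\|\zeta'^{\sT}w+F(w,\theta)\}.
\end{align*}
Then $\prob(\mathrm{PO}<x)\le2\prob(\mathrm{AO}\le x)$ for all $x$. If the sets are convex and $F$ is convex-concave, then also $\prob(\mathrm{PO}>x)\le2\prob(\mathrm{AO}\ge x)$.

\begin{lemma}\label{lem:G}
Let $S\subset\R^d$ be nonempty, compact and convex, and put $\sigma_S(\theta)=\max_{e\in S}\<\theta,e\>$ and $\chi=\|\zeta'\|/\sqrt d$. Let $\mathcal H$ be the event that $Hw\in S$ for some $\|w\|\le R$. Then:
\begin{itemize}
\item[(i)] $\prob(\mathcal H)\le2\,\prob\big(\text{no $\theta$ satisfies }\sigma_S(\theta)+R(\chi[\theta]_2-\<\theta,\zeta\>)_+<0\big)$;
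\item[(ii)] $\prob(\mathcal H^c)\le2\,\prob\big(\min_{e\in S}[R\zeta-e]_2>R\chi\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
The value $\min_{\|w\|\le R}\max_{[\theta]_2\le1}\{\<\theta,Hw\>-\sigma_S(\theta)\}$ is nonnegative, and it vanishes exactly on $\mathcal H$. The auxiliary objective is
\[
\|w\|\<\theta,\zeta\>+[\theta]_2\,\zeta'^{\sT}w/\sqrt d-\sigma_S(\theta).
\]
Letting $x\downarrow0$ gives $\prob(\mathcal H)\le2\prob(\mathrm{AO}\le0)$ and $\prob(\mathcal H^c)\le2\prob(\mathrm{AO}>0)$. A vector $\theta$ as in (i), once normalized, shows that $\mathrm{AO}>0$. If $[R\zeta-e]_2\le R\chi$ for some $e\in S$, then $w=-R\zeta'/\|\zeta'\|$ shows that $\mathrm{AO}\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\noindent{\bf Upper bound.} Fix $\rho<r<r'$, a threshold $s_1$, and $t$ as in Proposition~\ref{pr:sep}. For large $d$ we have $\eps<r\eps_*$. Call $z$ \emph{good} if, for $j=1,2$ and all $u$,
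\[
N_z(u)<jr\quad\Longrightarrow\quad|v_t^\sT u|\le j\kappa_tr'.
\]
Given $W$, the good points form a closed set, which has probability $1-\op$ by Proposition~\ref{pr:sep}. Let $Z_\pm$ consist of the good points with $\pm(v_t^\sT z-s_1)>\kappa_tr'$. Let $S_\pm$ be the union of the closed $\ell_p$ balls of radius $\eps$ centered in $G(Z_\pm)$. These sets are $\sigma$-compact, and they are disjoint by the case $j=2$.

Let $h=\pm1$ on $S_\pm$, and let $h$ agree elsewhere with some Bayes-optimal classifier $h_0$. No attack succeeds when $z\in Z_y$, so
\begin{equation}\label{eq:upper}
\AR(h)\le\prob\big(y(v_t^\sT z-s_1)\le\kappa_tr'\,\big|\,W\big)+\op.
\end{equation}
Now take $t=0$ and $s_1=s_0$. By the case $j=1$, every $z'$ with $G(z')\in S_\pm$ satisfies $\pm(v^\sT z'-s_0)>0$. Thus $E_h\subseteq E_{h_0}$, and $h$ is Bayes-optimal by \eqref{eq:excess}. Consequently
\[
\SR_0\le\SR^*\le\SR^*+\BR^*\le\AR(h)\le\SR_0+b(r')+\op.
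\]
Letting $r'\downarrow\rho$ gives $\BR^*\le b(\rho)+\op$. The same argument with $\eps=0$ gives $\SR^*\to\SR_0$.

\medskip
\noindent{\bf Lower bound.} We may assume $\rho>0$. Fix $0<r<r'<\rho$, take $U$ from Proposition~\ref{pr:att}, and put $z'=z-yrU(z)$. W.h.p.\ $G(z')$ is an admissible perturbation of $G(z)$.

Suppose $\SR(h)-\SR^*\to0$. The variable $|\E[y|s]|$ is almost surely positive and has a fixed law. So \eqref{eq:excess} gives $\prob(z\in E_h|W)\to0$. The law of $z$ is a mixture, with fixed weights, of at most two Gaussians with identity covariance. Lemma~\ref{lem:KL}, applied to each component and to $u=\pm rU$, gives $\prob(z'\in E_h|W)\to0$.

If $y(s-s_0)<r$ and $z'\notin E_h$, then $h(G(z'))=-y$. Hence $\AR(h)\ge\SR_0+b(r)-\op$. Letting $r\uparrow\rho$ proves (b), and with it the remaining half of (a). \qed

\subsection{Proof of Proposition~\ref{pr:fail}}\label{pf:fail}

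Theorem~\ref{thm:main} gives $\BR^*\to0$. With $\theta=W(W^\sT W)^{-1}v$, we have $\AR(h^\dagger)=\prob(y(s-s_0)\le\eps\|\theta\|_1\,|\,W)$. Since $W^\sT\theta=v$, fact (F1) gives $\|\theta\|\ge\sqrt{k/d}/3$ w.h.p. By rotation invariance $\theta/\|\theta\|$ is uniform on the sphere, so $\|\theta\|_1\ge\sqrt d\,\|\theta\|/2$ w.h.p. Thus $\eps\|\theta\|_1\ge\eps\sqrt k/6\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:trade}}\label{pf:trade}

If $\rho<m$, use \eqref{eq:upper} with $t=0$ and optimize over $s_1$. If $\rho\ge m$, use a constant classifier. For every $\alpha$, this gives
\begin{equation}\label{eq:ARup}
\AR^*\le\B((m-\rho)_+)+\op.
\end{equation}

(a) For $\rho=0$, use $\AR^*\ge\SR_0=\B(m)$. Otherwise fix $0<r<r'<\min(\rho,m)$, and take the constant $U$ of Proposition~\ref{pr:att} with $\|U-v\|\le\tau$. The attack $z\mapsto z-yrU$ is admissible w.h.p., and it produces a mixture with means $\pm(mv-rU)$. So $\AR^*\ge\B(m-r+r\tau)-\op$. Let $\tau\downarrow0$ and $r\uparrow\min(\rho,m)$.

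(b) Here $\SR_0+b(\rho)=\Phi(\rho-m)$. Given $g$, the vector $(I-vv^\sT)A^\sT g$ has law $\N(0,\|g\|^2(I-vv^\sT))$. Hence $v_t^\sT v=1$ and $\|v_t\|^2\to1+t^2/\alpha$. By \eqref{eq:upper} with $s_1=0$,
\[
\AR^*\le\Phi\Big(-\frac{m-\kappa_t\rho}{\sqrt{1+t^2/\alpha}}\Big)+\op.
\]
We have $\kappa_t\le1-t/(2\alpha)$ and $(1+t^2/\alpha)^{-1/2}\ge1-t^2/(2\alpha)$. The fraction is therefore at least $m-\rho+(\rho t-mt^2)/(2\alpha)$. At $t=\rho/(2m)$ this equals $m-\rho+\rho^2/(8m\alpha)$, which is at most $m$. The lower bound on $\mathsf{Gap}$ follows because $\Phi'\ge\Phi'(m)$ on $[0,m]$.

Now let $p<\infty$. By (F2) and (F3), for every $\alpha$,
\begin{equation}\label{eq:alongv}
[\Delta(\pm rv)]_p\to r\|D_0g_0\|_p=r\Lambda_{p,\infty}.
\end{equation}
So the attack $z\mapsto z-yrv$ is admissible w.h.p.\ if $r<\rho\Lambda/\Lambda_{p,\infty}$. As in (a), we get $\AR^*\ge\Phi(\rho\Lambda/\Lambda_{p,\infty}-m)-\op$, and hence
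\[
\mathsf{Gap}\le\rho\,(1-\Lambda^2/\Lambda_{p,\infty}^2)+\op.
\]
In \eqref{eq:Lambda}, use truncations of $a=\sign(g_0)(|D_0g_0|/\Lambda_{p,\infty})^{p-1}$. This gives $\Lambda^2\ge\Lambda_{p,\infty}^2-L^2\|a\|_2^2/\alpha$, which proves the upper bound.

(c) By Theorem~\ref{thm:main}, such classifiers exist if and only if $\mathsf{Gap}\to0$. This holds when $\rho=0$, and by (a) it holds in the other listed case.

For the converse let $\rho>0$. The number $\SR_0+b(\rho)$ is the error of the threshold $s_0$ on the scalar mixture $\N(y(m-\rho),1)$. We claim that it strictly exceeds $\B((m-\rho)_+)$ in each of three cases.
\begin{itemize}
\item If $\pi_+\ne1/2$ and $\rho<m$, the unique optimal threshold is $s_0m/(m-\rho)\ne s_0$.
\item If $\pi_+\ne1/2$ and $\rho\ge m$, the error is at least $\pi_+\Phi(s_0)+\pi_-\Phi(-s_0)>\min(\pi_+,\pi_-)$.
\item If $\pi_+=1/2$ and $\rho>m$, the error is $\Phi(\rho-m)>1/2$.
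\end{itemize}
In these cases \eqref{eq:ARup} keeps $\mathsf{Gap}$ away from zero. Part (b) covers the only case left. \qed

\subsection{Proof of Proposition~\ref{pr:sep}}\label{pf:sep}

\noindent{\bf Step 1: a rough bound.} We show that for some constant $c_1>0$, w.h.p.,
\begin{equation}\label{eq:rough}
[\Delta(u)]_p\ge[\Delta(u)]_1\ge c_1\min(\|u\|,\sqrt k)\qquad\text{for all }u.
\end{equation}
By (A2) there are $\delta,\eta_0>0$ such that the set $\mathcal J=\{x:\vph'\ge\eta_0\text{ on }[x-\eta_0,x+\eta_0]\}$ has Gaussian measure above $1/\alpha+4\delta$. By (F2), w.h.p.\ at least $k+3\delta d$ indices have $\xi_i\in\mathcal J$.

We claim that for small $\eta>0$, w.h.p.\ every unit vector $u$ has at most $k+2\delta d$ indices with $|(Au)_i|\le\eta$. Take a net of the sphere with mesh $\eta\sqrt\delta/3$ and at most $(9/(\eta\sqrt\delta))^k$ points. Under (F1), passing to the nearest net point changes at most $\delta d$ entries of $Au$ by more than $\eta$. So if the claim fails, then for some net point $u$, at least $k+\delta d$ entries of $Au$ have size at most $2\eta$. This has probability at most
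\[
\big(9/(\eta\sqrt\delta)\big)^k\,2^d\,(2\eta)^{k+\delta d}\le\big(36\,\delta^{-1/2}(2\eta)^\delta\big)^d,
\]
which tends to zero for small $\eta$.

Thus for every $u$, at least $\delta d$ indices have both $\xi_i\in\mathcal J$ and $|(Au)_i|\ge\eta\|u\|$. For those indices, monotonicity of $\vph$ gives $|\Delta(u)_i|\ge\eta_0\min(\eta\|u\|,\eta_0\sqrt k)$. This proves \eqref{eq:rough}.

\medskip
\noindent{\bf Step 2: reduction to a convex set, for $(p,\alpha)\ne(\infty,\infty)$.} By \eqref{eq:rough}, w.h.p.\ $N_z(u)\le r$ implies $\|u\|\le R$, for a constant $R$. Write $u=r_1v+r_2z/\sqrt k+w$ with $w\perp v,z$. Then
\[
e:=Au=r_1g+r_2\xi+Hw,
\]
where $H$ is the restriction of $A$ to $\{v,z\}^\perp$. Given $(z,g,\xi)$, it is a standard Gaussian $d\times(k-2)$ matrix. The pair $v,z/\sqrt k$ is asymptotically orthonormal. So, uniformly over $\|u\|\le R$, w.h.p.\ $|r_1|,|r_2|\le2R$, and
\[
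v_t^\sT u=(1-t[g]_2^2)\,v^\sT u+t\<g,e\>=(1-t)r_1+t\<g,e\>+\op.
\]

Fix $r''\in(r,r')$ and let $\delta_d\to0$ sufficiently slowly. Let $S$ be the set of vectors $e-r_1g-r_2\xi$, where $(e,r_1,r_2)$ ranges over all triples with
\begin{gather*}
[e]_2\le3R,\qquad|r_1|,|r_2|\le2R,\qquad\min_{[e']_p\le r\Lambda}[De-e']_1\le\delta_d,\\
(1-t)r_1+t\<g,e\>\ge\kappa_tr''.
\end{gather*}
This set is compact and convex, and it is determined by $(g,\xi)$. Suppose that $u$ violates the proposition. By (F1) and by (F3) with $p'=1$, w.h.p.\ the triple of $u$ or that of $-u$ satisfies these constraints. It therefore suffices to show that w.h.p.\ no $\|w\|\le R$ has $Hw\in S$. We may assume that $S$ is nonempty.

\medskip
\noindent{\bf Step 3: a separating vector.} Choose a bounded $a_0(\xi_0,g_0)$ with $\|a_0\|_q\le1$ such that, with $M=\E[g_0D_0a_0]>0$,
\[
\lambda:=\big(M^2-\E[D_0^2a_0^2]/\alpha\big)^{1/2}>\Lambda r/r''.
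\]
We may take $a_0$ odd in $g_0$, since passing to the odd part preserves $M$ and increases neither $\|a_0\|_q$ nor $\|D_0a_0\|_2$. By Cauchy--Schwarz, $\lambda^2\le(1-1/\alpha)M^2\le\kappa_t^2M^2$. So we can set $M_1=\lambda/\kappa_t$ and $M_2=(M^2-M_1^2)^{1/2}$. Define
\[
a_i=a_0\Big(\xi_i,\frac{M_1g_i+M_2\zeta_i}{M}\Big),\qquad\theta=Da-tM_1g.
\]
By (F2) we have $[a]_q\le1+\op$, and
\[
\<\theta,g\>\to(1-t)M_1,\qquad\<\theta,\zeta\>\to M_2,\qquad\<\theta,\xi\>\to0.
\]
Since $\chi^2\to1/\alpha$, we also have
\[
\chi^2[\theta]_2^2\to\frac{\E[D_0^2a_0^2]-(2t-t^2)M_1^2}{\alpha}=M^2-\lambda^2-(1-\kappa_t^2)M_1^2=M_2^2.
\]
Thus $\chi[\theta]_2-\<\theta,\zeta\>\to0$. On the other hand, $a$ is bounded, so H\"older's inequality gives, uniformly over $S$,
\begin{align*}
\<\theta,e-r_1g-r_2\xi\>&=\<a,De\>-M_1\big((1-t)r_1+t\<g,e\>\big)+\op\\
&\le r\Lambda-\lambda r''+\op.
\end{align*}
The constant $r\Lambda-\lambda r''$ is negative. Lemma~\ref{lem:G}(i), applied given $(z,g,\xi)$, finishes this case.

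\medskip
\noindent{\bf Step 4: the case $p=\alpha=\infty$.} Here $T=o(\sqrt k)$. By \eqref{eq:rough}, w.h.p.\ $N_z(u)\le r$ implies $\|u\|=O(T)$. Let $\tilde v$ be the normalized projection of $v$ onto $z^\perp$. Then $\|v-\tilde v\|=O_{\prob}(k^{-1/2})$, so it suffices to bound $|\tilde v^\sT u|$.

Write the $i$-th row of $A$ as $\tilde g_i\tilde v+A_i'$ with $A_i'\perp\tilde v$. Given $z$, the variable $\tilde g_i$ is independent of $A_i'$, and $\xi_i=A_i'^{\sT}z/\sqrt k$. Fix $\eta\in(0,1)$. Choose an interval $\mathcal J$ and $\eta_0>0$ such that $\vph'\ge(1-\eta)L$ within distance $\eta_0$ of $\mathcal J$. Put
\[
I=\{i:\xi_i\in\mathcal J,\ |\tilde g_i|\ge(1-\eta)T\}.
\]
Given $z$, the size $|I|$ is binomial. W.h.p.\ its mean is at least a constant times $d(k/d)^{(1-\eta)^2}/T$. Hence $|I|/k\to\infty$.

Given $z$, the $A_i'$ and the $|\tilde g_i|$, the signs of the $\tilde g_i$ are independent and uniform. By the theorem of \citet{wendel}, the vectors $\sign(\tilde g_i)A_i'$, $i\in I$, lie in a common open half-space of $\tilde v^\perp$ with probability $2^{1-|I|}\sum_{j\le k-2}\binom{|I|-1}{j}$. This tends to zero. Outside this event, for every $u$ there is $i\in I$ such that $\tilde g_i\tilde v^\sT u$ and $A_i'^{\sT}u$ do not have opposite signs. For that index $|(Au)_i|\ge(1-\eta)T|\tilde v^\sT u|$, so
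\[
[\Delta(u)]_\infty\ge(1-\eta)L\min\big((1-\eta)T|\tilde v^\sT u|,\ \eta_0\sqrt k\big).
\]
For large $d$, the bound $[\Delta(u)]_\infty\le rLT$ therefore forces $|\tilde v^\sT u|\le r/(1-\eta)^2$. This is less than $r'$ for small $\eta$. \qed

\subsection{Proof of Proposition~\ref{pr:att}}\label{pf:att}

On any exceptional set of matrices $W$ we put $U\equiv v$.

\medskip
\noindent{\bf Step 1: the case $\alpha=\infty$.} For $p<\infty$, take $U=v$ and use \eqref{eq:alongv}.

For $p=\infty$, let $H$ be the restriction of $A$ to $v^\perp$, which is independent of $g$. Let $S=\{e-g:[e]_\infty\le(1+\tau)T\}$. The bound $\E(|g_0|-x)_+^2\le\exp(-x^2/2)$, valid for $x\ge0$, gives
\[
\E\min_{e\in S}[\tau\zeta-e]_2^2=\E\big(|g_1+\tau\zeta_1|-(1+\tau)T\big)_+^2\le(1+\tau^2)(k/d)^{(1+\tau)^2/(1+\tau^2)}=o(k/d).
\]
Since $\chi^2d/k\to1$, Markov's inequality and Lemma~\ref{lem:G}(ii) yield, w.h.p., a vector $w\perp v$ with $\|w\|\le\tau$ and $[A(v+w)]_\infty\le(1+\tau)T$. Then $U=v+w$ satisfies $N_z(\pm rU)\le(1+\tau)r$ for every $z$. Decrease $\tau$ if necessary.

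In the remaining steps $\alpha<\infty$, and we fix $\lambda$ with $\Lambda<\lambda<\Lambda r'/r$.

\medskip
\noindent{\bf Step 2: a scalar problem.} We find a bounded function $e_0(\xi_0,g_0)$ with
\begin{equation}\label{eq:scalar}
\|D_0e_0\|_p^2/\lambda^2+\alpha\|g_0-e_0\|_2^2<1.
\end{equation}
For bounded $a$, and for $e$ in the weakly compact ball $\|g_0-e\|_2\le1$, let
\[
\Psi(e,a)=2\E[aD_0e]-\Lambda^2\|a\|_q^2+\alpha\|g_0-e\|_2^2.
\]
This is convex and weakly lower semicontinuous in $e$, and concave in $a$. By the minimax theorem of \citet{fan}, $\min_e\sup_a\Psi=\sup_a\min_e\Psi$.

Clearly $\min_e\Psi(e,0)=0$. For $a\ne0$, put $X=\Lambda\|a\|_q$, $Y=\|D_0a\|_2/\sqrt\alpha$ and $Q=(X^2+Y^2)^{1/2}$. By \eqref{eq:Lambda}, $\E[aD_0g_0]\le Q$. The function $e=g_0-D_0a/(\alpha Q)$ lies in the ball, and
\[
\Psi(e,a)\le2Q-2Y^2/Q-X^2+Y^2/Q^2=1-X^2(1-1/Q)^2\le1.
\]
Hence some $e$ satisfies
\[
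\sup_a\Psi(e,a)=\|D_0e\|_p^2/\Lambda^2+\alpha\|g_0-e\|_2^2\le1.
\]
We cannot have $D_0e=0$, since the second term would then be at least $\alpha\prob(D_0>0)>1$. So replacing $\Lambda$ by $\lambda$ makes the inequality strict. Clipping $e$ at a high level gives \eqref{eq:scalar}.

\medskip
\noindent{\bf Step 3: an attack at one point.} By \eqref{eq:scalar} there is $\tau>0$ such that, with $\sigma=\sqrt{1+\tau^2}$,
\[
\sigma\|D_0e_0\|_p<\lambda,\qquad\sigma\|g_0-e_0\|_2<\tau/\sqrt\alpha.
\]
Let $K=\sigma\sup|e_0|$ and $e_i=\sigma e_0(\xi_i,(g_i+\tau\zeta_i)/\sigma)$. By (F2), w.h.p.\ $[De]_p\le\lambda$ and $[g+\tau\zeta-e]_2\le\tau\chi$. (For $p=\infty$ the first bound holds almost surely, by absolute continuity.)

Apply Lemma~\ref{lem:G}(ii), given $(z,g,\xi)$, to the restriction of $A$ to $\{v,z\}^\perp$, with $R=\tau$ and $S=\{e-g:[De]_p\le\lambda,\ [e]_\infty\le K\}$. W.h.p.\ we obtain a vector $u^0$ with
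\[
[D\,Au^0]_p\le\lambda,\qquad u^0\in\mathcal U:=\{u:v^\sT u=1,\ \|u-v\|\le\tau,\ [Au]_\infty\le K\}.
\]
The compact convex set $\mathcal U$ does not depend on $z$.

\medskip
\noindent{\bf Step 4: a Lipschitz selection.} Let $\ell(x,e)$ be continuous, and convex in $e$. Suppose that for $|e|,|e'|\le K$,
\[
|\ell(x,e)-\ell(x,e')-\ell(x',e)+\ell(x',e')|\le C_\ell|x-x'||e-e'|.
\]
For $\beta>0$, let $U_1(z)$ be the minimizer over $\mathcal U$ of
\[
F_z(u)=\frac1d\sum_i\ell\big((Wz)_i,(Au)_i\big)+\beta\|u-v\|^2.
\]
Put $u=U_1(z)$ and $u'=U_1(z')$. Strong convexity gives $F_z(u')\ge F_z(u)+\beta\|u-u'\|^2$, and likewise with the roles exchanged. Adding the two inequalities and using (F1),
\[
2\beta\|u-u'\|^2\le C_\ell[W(z-z')]_2[A(u-u')]_2\le9C_\ell\|z-z'\|\|u-u'\|/\sqrt k.
\]
So $U_1$ is $O(k^{-1/2})$-Lipschitz.

For $p<\infty$, take $\ell(x,e)=\psi(x)|e|^p$, where $\psi\ge0$ is Lipschitz and $K^p\E|\psi(\xi_0)-D_0^p|<\beta$. By (F2), w.h.p.\ the average in $F_z(u)$ is within $\beta$ of $[D\,Au]_p^p$ for all $u\in\mathcal U$. Comparing with $u^0$ gives $[D\,AU_1(z)]_p^p\le\lambda^p+(2+\tau^2)\beta$. For small $\beta$, fact (F3) shows that $U=U_1$ has the required properties.

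\medskip
\noindent{\bf Step 5: the case $p=\infty$.} Now every coordinate must obey its constraint, whereas Step 4 controls only an average. We remove the violations with the next lemma. It is a Lipschitz variant of Kashin's representation \citep{LV}, and we prove it below.

\begin{lemma}\label{lem:repair}
Let $H\in\R^{d\times n}$ have i.i.d.\ $\N(0,1)$ entries, with $n/d\to1/\alpha\in(0,1)$, and fix $\eta>0$. There are constants $\delta,C>0$ such that w.h.p.\ some map $w:\R^d\times\R^d\to\R^n$ has the following properties:
\begin{itemize}
\item[(i)] $\|w\|\le1$, and $\|w(e,\psi)-w(e',\psi')\|\le C([e-e']_2+[\psi-\psi']_2)$;
\item[(ii)] $|e+Hw(e,\psi)|\le\psi+\eta$ whenever $\psi\ge0$ and $[(|e|-\psi)_+]_2\le\delta$.
\end{itemize}
\end{lemma}

Fix $\eta>0$ with $r(\lambda+L\eta)<r'\Lambda$, and apply the lemma to the restriction of $A$ to $v^\perp$. Let $\psi_0=\min(K,\lambda/\vph')$ off the finite set in (A2), and $\psi_0=0$ on it. The $j$-Lipschitz functions $\psi_j(x)=\inf_{x'}\{\psi_0(x')+j|x-x'|\}$, $j\ge1$, increase to $\psi_0$ almost everywhere. Fix $j$ with $\E(\psi_0(\xi_0)-\psi_j(\xi_0))^2<\delta^2/2$.

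Use Step 4 with $\ell(x,e)=(|e|-\psi_j(x))_+^2$ and $\beta=\delta^2/(2\tau^2)$. Since $|Au^0|\le\psi_0(\xi)$, comparison with $u^0$ gives $[(|AU_1(z)|-\psi_j(\xi))_+]_2\le\delta$ w.h.p. Define
\[
U(z)=U_1(z)+w\big(AU_1(z),\psi_j(Wz)\big).
\]
Then $v^\sT U\equiv1$, and by (F1) the map $U$ is bounded and $O(k^{-1/2})$-Lipschitz. W.h.p.\ $|AU(z)|\le\psi_j(\xi)+\eta\le K+\eta$, so the displacement $\pm rU(z)$ moves each $\xi_i$ by $O(k^{-1/2})$. For almost every $x'$ within that distance of $\xi_i$,
\[
\big(\psi_j(\xi_i)+\eta\big)\vph'(x')\le\big(\psi_0(x')+j|\xi_i-x'|+\eta\big)\vph'(x')\le\lambda+L\eta+O(k^{-1/2}).
\]
Integrating $\vph'$ gives $[\Delta(\pm rU(z))]_\infty\le r(\lambda+L\eta)+o(1)\le r'\Lambda$ for large $d$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Put $w_\theta=-H^\sT\theta/d$. W.h.p.\ $\|H\|\le3\sqrt d$, so $\|w_\theta\|\le3[\theta]_2$. The least singular value of an $n\times j$ standard Gaussian matrix is at least $\frac34\sqrt n-\sqrt j$, with probability at least $1-\exp(-n/32)$ \citep{DS}. A union bound over supports gives constants $\nu,C_0>0$ such that, w.h.p.,
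\begin{equation}\label{eq:sparse}
[\theta]_2\le C_0\|w_\theta\|\qquad\text{whenever $\theta$ has at most $\nu d$ nonzero entries.}
\end{equation}
Any $\theta$ has at most $\nu d$ entries of size above $[\theta]_1/\nu$. Splitting $\theta$ at this level gives, for a constant $C_1$,
\[
[\theta]_2\le C_1(\|w_\theta\|+[\theta]_1)\qquad\text{for all }\theta.
\]

Let $\mathcal C$ be the closed convex set of pairs $(e,\psi)$ described in (ii). For such a pair, consider the convex function
\[
Q(\theta)=\tfrac12\|w_\theta\|^2-\<e,\theta\>+\<\psi+\eta,|\theta|\>.
\]
Since $\<e,\theta\>-\<\psi,|\theta|\>\le\delta[\theta]_2$, we have
\[
Q(\theta)\ge\tfrac12\|w_\theta\|^2-\delta C_1\|w_\theta\|+(\eta-\delta C_1)[\theta]_1.
\]
For small $\delta$, the function $Q$ is therefore coercive and has a minimizer $\theta$. As $Q(\theta)\le Q(0)=0$, we get $\|w_\theta\|\le2\delta C_1\le1$.

The optimality conditions say that $|e+Hw_\theta|\le\psi+\eta$, with equality on the support of $\theta$. On that support, $\eta\le(|e_i|-\psi_i)_++|(Hw_\theta)_i|$. So the support has size at most $d\,\delta^2(1+6C_1)^2/\eta^2$, which is at most $\nu d/2$ for small $\delta$.

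Let $\theta'$ be a minimizer for another pair $(e',\psi')\in\mathcal C$. We have $Q(\theta')\ge Q(\theta)+\frac12\|w_\theta-w_{\theta'}\|^2$, and likewise for the other objective. Adding these and applying \eqref{eq:sparse} to $\theta-\theta'$,
\[
\|w_\theta-w_{\theta'}\|^2\le\big([e-e']_2+[\psi-\psi']_2\big)[\theta-\theta']_2
\le C_0\big([e-e']_2+[\psi-\psi']_2\big)\|w_\theta-w_{\theta'}\|.
\]
Thus $w(e,\psi)=w_\theta$ is well defined and Lipschitz on $\mathcal C$. Compose it with the Euclidean projection onto $\mathcal C$ to extend it to all pairs.
\end{proof}

\end{document}
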